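# A Non-Iterative Approximation Scheme for Multilinear Rank (1,R,R), with Complexity Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract—**For third-order tensors and target multilinear rank (mrank) $(1,R,R)$, sequential low-rank approximation and projection (SeLRAP) is known to be at least as accurate as the truncated and the sequentially truncated higher-order SVD. Its squared error can nevertheless approach twice the optimum. This paper introduces a deterministic branching version that is never less accurate than SeLRAP. Its squared mrank-$(1,R,R)$ error is at most $1+\varepsilon$ times the optimum, for every tensor and every $R$, and it uses $2^{O(1/\varepsilon)}$ SVDs regardless of $R$ and of the dimensions. Two branches already give the sharp factor $3/2$. The method extends to any order and mrank, at a cost exponential in the squared ranks of the branched modes. We also prove two lower bounds, with $R$ part of the input. Under the Gap Exponential Time Hypothesis, the exponent $1/\varepsilon$ cannot be reduced to $o(1/\varepsilon)$. For mrank $(2,R,R)$, some constant factor above one is NP-hard to attain, even for complex tensors with only two slices.

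**Index Terms—**Multilinear rank, low-rank approximation, tensor, approximation scheme, hardness of approximation.

## I. INTRODUCTION

Approximations of low multilinear rank (mrank) are used in subspace estimation, dimensionality reduction and tensor completion. The case of mrank $(1,R,R)$ is also the elementary step of deflation methods for block term decompositions [2]. Since the least-squares problem is NP-hard even for rank one [3], one often settles for a non-iterative method built from a fixed number of singular value decompositions (SVDs).

The standard methods of this kind are the truncated higher-order SVD (THOSVD) [4] and its sequential variant [5], called SeMP in [1]. Goulart and Comon [1], extending the rank-one algorithm of [6], added a backward sweep of projections to SeMP. Their main theorem states that the resulting algorithm, SeLRAP, is at least as accurate as SeMP for third-order tensors and mrank $(1,R,R)$. That theorem ranks suboptimal methods against each other. As shown below, all three can have a squared error arbitrarily close to twice the optimum.

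This paper strengthens the theorem so that the comparison is with the optimum itself. We let SeLRAP branch over a fixed list of integer combinations of scaled singular vectors. For mrank $(1,R,R)$, a list of length $2^{O(1/\varepsilon)}$ gives the factor $1+\varepsilon$, without any assumption on the tensor or on $R$ (Corollary 5). This is a special case of a bound for all orders and mranks (Theorem 4). Under standard complexity assumptions, we then show that the order of the exponent is optimal when $R$ is part of the input (Theorem 7), and that no such scheme exists for mrank $(2,R,R)$ (Theorem 9).

*Notation:* $\mathbf X_{\langle n\rangle}$ is the mode-$n$ unfolding of $\mathcal X$. The mode-$n$ and Kronecker products are $\bullet_n$ and $\boxtimes$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\dagger$ for the pseudo-inverse, and $[\mathbf A,\mathbf B]=\mathbf{AB}-\mathbf{BA}$. Projectors are orthogonal, and approximation factors refer to squared errors. As in [1], upper bounds count arithmetic operations and treat the SVD as an exact primitive. Lower bounds concern deterministic Turing machines with rational input.

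## II. STATE OF THE ART

Fix $\mathbf r=(R_1,\dots,R_N)$ with $1\le R_n\le I_n$. For $\mathcal X\in\bigotimes_{n=1}^N\mathbb C^{I_n}$, let

$$\operatorname{opt}(\mathcal X)=\min\{\|\mathcal X-\mathcal Y\|^2:\ \operatorname{mrank}(\mathcal Y)\le\mathbf r\}.$$

The minimum exists because the feasible set is closed. The same notation, with the same $\mathbf r$, applies to the compressed tensors below.

### A. Sequential truncation and projection

Call *path* a sequence of matrices $\mathbf B_n\in\mathbb C^{I_n\times R_n}$, $n=1,\dots,N$, with orthonormal columns. It defines

$$\mathcal W^{(1)}=\mathcal X,\qquad \mathcal W^{(n+1)}=\mathcal W^{(n)}\bullet_n\mathbf B_n^H. \tag{1}$$

The matrix $\mathbf W^{(n)}_{\langle n\rangle}$ has size $I_n\times L_n$, where $L_n=R_1\cdots R_{n-1}I_{n+1}\cdots I_N$. Step $n$ discards the energy

$$a_n=\|\mathcal W^{(n)}\|^2-\|\mathcal W^{(n+1)}\|^2=\|(\mathbf I-\mathbf B_n\mathbf B_n^H)\mathbf W^{(n)}_{\langle n\rangle}\|^2.$$

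We say that $\mathbf B_n$ is *dominant* if it holds $R_n$ leading left singular vectors of $\mathbf W^{(n)}_{\langle n\rangle}$. SeMP follows the dominant path and has squared error $\sum_n a_n$ [5]. SeLRAP follows the same path, sets $\mathcal Z^{(N+1)}=\mathcal W^{(N+1)}$, computes

$$\mathbf Z^{(n)}_{\langle n\rangle}=\mathbf W^{(n)}_{\langle n\rangle}\big(\mathbf Z^{(n+1)}_{\langle n\rangle}\big)^\dagger\mathbf Z^{(n+1)}_{\langle n\rangle},\qquad n=N,\dots,1, \tag{2}$$

and returns $\mathcal Z^{(1)}$. For $\mathbf r=(1,R,R)$ and the natural mode order, [1, Thm. 3 and Cor. 4] state that

$$\|\mathcal X-\hat{\mathcal X}_{\rm SeLRAP}\|\le\|\mathcal X-\hat{\mathcal X}_{\rm SeMP}\|\le\|\mathcal X-\hat{\mathcal X}_{\rm THOSVD}\|. \tag{3}$$

For general mranks, THOSVD and SeMP have factor $N$, which is tight for both when $N\ge3$ [7].

### B. Approximation schemes

Song, Woodruff and Zhong [8, Thm. L.2] reach the factor $1+\varepsilon$ for mrank $(k,k,k)$ with an exponential term $2^{O(k^2/\varepsilon+k^3)}$ in the running time. Mahankali, Woodruff and Zhang [9, Thm. 2] treat $p$ modes of rank $k$ with a term $(pk/\varepsilon)^{O(p^2k^2\log p/\varepsilon)}$. Both algorithms are randomized and have a leading cost linear in the number of nonzero entries. Both are exponential in the rank of every constrained mode. We know of no earlier polynomial-time guarantee below $2$ for mrank $(1,R,R)$ with $R$ unrestricted.

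Our construction borrows from [8] the idea of replacing the optimal factors one mode at a time, and from [9] that of trying exponentially many subspaces of exactly the target dimension. Net searches in a low-dimensional space also appear in [10], for the spectral norm of tensors with one fixed dimension, and in [11], for sparse principal components.

### C. Lower bounds

For rank one, time $2^{o(\varepsilon^{-1/4})}$ is impossible under the Exponential Time Hypothesis (ETH) [8, Thm. 1.7]. A $2^{\Omega(1/\varepsilon)}$ bound is derived in [9] from a conjecture on the $2\to4$ matrix norm. Our lower bounds let $R$ grow and make no claim about $R=1$.

## III. BRANCHING LOW-MULTILINEAR-RANK APPROXIMATION AND PROJECTION

### A. Algorithm

Write the SVD of an $I\times L$ matrix as $\mathbf W=\mathbf U\boldsymbol\Sigma\mathbf V^H$, with $\mathbf U$ unitary and $\boldsymbol\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_I)$ nonincreasing. If $L<I$, we pad $\boldsymbol\Sigma$ and $\mathbf V$ with zeros.

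For positive integers $K\le I$ and $t$, the *codebook* $\mathsf G(K,t)$ consists of the $I\times K$ matrices $\mathbf G$ such that:

- the entries have integer real and imaginary parts;
- all rows after the first $m=(t+1)K$ vanish;
- $\|\mathbf G\|^2\le9tK^2$.

Such a matrix is an integer vector with at most $d=4tK^2$ real coordinates and $\ell_1$ norm at most $b=9tK^2$. Hence

$$|\mathsf G(K,t)|\le2^d\binom{d+b}{d}\le2^{17tK^2}. \tag{4}$$

Branching SeLRAP takes an accuracy $\varepsilon\in(0,1]$ and a number $p\in\{0,\dots,N\}$ of branched modes. It sets $t=\lceil60(1+1/\varepsilon)\rceil$ and has three stages.

1. *Branching stage:* For $n=1,\dots,N$, compute $\mathbf W^{(n)}_{\langle n\rangle}=\mathbf U\boldsymbol\Sigma\mathbf V^H$. The dominant $\mathbf B_n$ is always a candidate. If $n\le p$, each $\mathbf G\in\mathsf G(R_n,t)$ supplies one more, namely an orthonormal basis of an $R_n$-dimensional subspace containing the columns of $\mathbf U\boldsymbol\Sigma\mathbf G$. Continue with (1) for every candidate.
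2. *Projection stage:* Apply (2) along each of the resulting paths.
3. *Selection stage:* Return as $\hat{\mathcal X}$ the tensor $\mathcal Z^{(1)}$ closest to $\mathcal X$.

For $p=0$ this is SeLRAP. In comparisons, ties in an SVD are resolved in the same way by both algorithms.

### B. Rank and error along a path

We first record two elementary properties of (2).

**Lemma 1.** *Along any path, $\operatorname{mrank}(\mathcal Z^{(1)})\le\mathbf r$ and $\|\mathcal X-\mathcal Z^{(1)}\|^2\le\sum_{n=1}^Na_n$.*

*Proof.* By (2), $\mathcal Z^{(n)}$ is a mode-$n$ product of $\mathcal Z^{(n+1)}$ with a matrix. Such a product increases no component of the mrank, and $\mathcal Z^{(N+1)}$ has size $R_1\times\dots\times R_N$. This proves the first claim.

Among the matrices whose rows lie in the row space of $\mathbf Z^{(n+1)}_{\langle n\rangle}$, the matrix (2) is closest to $\mathbf W^{(n)}_{\langle n\rangle}$. One competitor is $\mathbf B_n\mathbf Z^{(n+1)}_{\langle n\rangle}$. Therefore

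$$\|\mathcal W^{(n)}-\mathcal Z^{(n)}\|^2\le a_n+\|\mathcal W^{(n+1)}-\mathcal Z^{(n+1)}\|^2,$$

and summing gives the second claim. ∎

On the dominant path the bound equals the error of SeMP, so the rare contrary outcomes reported in [1, Sec. IV-A] cannot occur in exact arithmetic.

### C. Existence of a good branch

The next lemma is the key step. It bounds the loss caused by a codeword in terms of the energy discarded by that same codeword, whatever the singular values are.

**Lemma 2.** *Let $\mathbf W=\mathbf U\boldsymbol\Sigma\mathbf V^H\in\mathbb C^{I\times L}$, $K\le I$, and $\mathbf Q\in\mathbb C^{L\times K}$ with $\|\mathbf Q\|_2\le1$. There is $\mathbf G\in\mathsf G(K,t)$ such that every rank-$K$ projector $\mathbf P$ with $\mathbf{PU}\boldsymbol\Sigma\mathbf G=\mathbf U\boldsymbol\Sigma\mathbf G$ satisfies*

$$\|(\mathbf I-\mathbf P)\mathbf{WQ}\|^2\le\frac{60}{t}\,\|(\mathbf I-\mathbf P)\mathbf W\|^2.$$

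*Proof.* Put $\mathbf H=\mathbf V^H\mathbf Q$ and $s=\sqrt{tK}$, so that $\|\mathbf H\|^2\le K$. In the first $m$ rows of $s\mathbf H$, round each real and imaginary part to an adjacent integer, independently at random and without bias. Set any other rows to zero and call the result $\mathbf G$. Every outcome lies in the codebook, because

$$\|\mathbf G\|\le s\sqrt K+\sqrt{2mK}\le3\sqrt t\,K.$$

Let $\mathbf E=\mathbf G-s\mathbf H$, and let $\mathbf E_1$ be its top $K\times K$ block. For real unit vectors $\mathbf x,\mathbf y$, Hoeffding's inequality gives

$$\Pr\{\mathbf x^T(\operatorname{Re}\mathbf E_1)\mathbf y\ge\tfrac32\sqrt K\}\le e^{-9K/2}.$$

The unit sphere of $\mathbb R^K$ has a $1/4$-net with at most $9^K$ points. The spectral norm of a real matrix is at most twice the maximum of its bilinear form over this net [12, Ch. 4]. Since $81<e^{9/2}$, some rounding has $\|\operatorname{Re}\mathbf E_1\|_2\le3\sqrt K$. The imaginary parts are rounded separately in the same way. We may thus fix $\mathbf G$ with $\|\mathbf E_1\|_2\le6\sqrt K$.

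Let $a=\|(\mathbf I-\mathbf P)\mathbf W\|^2=\|(\mathbf I-\mathbf P)\mathbf U\boldsymbol\Sigma\|^2$ and $\tau=\sum_{i>K}\sigma_i^2$. The Eckart–Young theorem gives $\tau\le a$. Since $\mathbf I-\mathbf P$ annihilates $\mathbf U\boldsymbol\Sigma\mathbf G$,

$$(\mathbf I-\mathbf P)\mathbf{WQ}=-s^{-1}(\mathbf I-\mathbf P)\mathbf U\boldsymbol\Sigma\mathbf E.$$

The first $K$ rows of $\mathbf E$ contribute a matrix of norm at most $s^{-1}\sqrt a\,\|\mathbf E_1\|_2\le6\sqrt{a/t}$.

Rows $K+1,\dots,m$ of $\mathbf E$ each have squared norm at most $2K$. Later rows, if there are any, equal those of $-s\mathbf H$, and $\sigma_{m+1}^2\le\tau/(tK)$. All rows after the $K$th therefore contribute a matrix of squared norm at most

$$\frac{2K\tau}{s^2}+\frac{\tau}{tK}\|\mathbf H\|^2\le\frac{3a}{t}.$$

The triangle inequality and $(6+\sqrt3)^2<60$ finish the proof. ∎

**Lemma 3.** *For $n\le p$ and any earlier choices, some candidate $\mathbf B_n$ satisfies*

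$$\frac{a_n}{1+\varepsilon}+\operatorname{opt}(\mathcal W^{(n+1)})\le\operatorname{opt}(\mathcal W^{(n)}). \tag{5}$$

*Proof.* Write $\mathbf W=\mathbf W^{(n)}_{\langle n\rangle}$, and let $\mathcal Y$ attain $\operatorname{opt}(\mathcal W^{(n)})$. Choose $\mathbf Q\in\mathbb C^{L_n\times R_n}$ whose nonzero columns are orthonormal and satisfy $\mathbf{QQ}^H=\mathbf Y_{\langle n\rangle}^\dagger\mathbf Y_{\langle n\rangle}$. Then

$$\|\mathbf W\|^2-\|\mathbf{WQ}\|^2=\|(\mathbf W-\mathbf Y_{\langle n\rangle})(\mathbf I-\mathbf{QQ}^H)\|^2\le\operatorname{opt}(\mathcal W^{(n)}).$$

Take the candidate $\mathbf B_n$ given by Lemma 2, and set $\mathbf P=\mathbf B_n\mathbf B_n^H$. The matrix $\mathbf B_n^H\mathbf{WQQ}^H$ unfolds a mode-$n$ product of $\mathcal Y$, which has mrank at most $\mathbf r$. Consequently,

$$\begin{aligned}\operatorname{opt}(\mathcal W^{(n+1)})&\le\|\mathbf B_n^H\mathbf W\|^2-\|\mathbf B_n^H\mathbf{WQ}\|^2\\&=\|\mathbf W\|^2-a_n-\|\mathbf{WQ}\|^2+\|(\mathbf I-\mathbf P)\mathbf{WQ}\|^2\\&\le\operatorname{opt}(\mathcal W^{(n)})-(1-60/t)\,a_n.\end{aligned}$$

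Our choice of $t$ gives $1-60/t\ge1/(1+\varepsilon)$. ∎

### D. Comparison with SeLRAP and with the optimum

**Theorem 4.** *Let $q$ be the number of modes $n>p$ with $R_n<\min\{I_n,L_n\}$. For every $\mathcal X$, branching SeLRAP returns a tensor of mrank at most $\mathbf r$ such that*

$$\|\mathcal X-\hat{\mathcal X}\|^2\le\min\Big\{\|\mathcal X-\hat{\mathcal X}_{\rm SeLRAP}\|^2,\ \max\{1+\varepsilon,q\}\operatorname{opt}(\mathcal X)\Big\}.$$

*It examines at most $\exp\big(O(\varepsilon^{-1}\sum_{n\le p}R_n^2)\big)$ paths, where the implied constant is absolute.*

*Proof.* The rank bound follows from Lemma 1, and the number of paths from (4). The dominant path is always examined, which gives the comparison with SeLRAP.

Now follow the path given by Lemma 3 in the first $p$ modes. Summing (5) yields

$$\frac1{1+\varepsilon}\sum_{n\le p}a_n+\operatorname{opt}(\mathcal W^{(p+1)})\le\operatorname{opt}(\mathcal X). \tag{6}$$

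For $n>p$, the matrix $\mathbf B_n$ is dominant, so $a_n\le\operatorname{opt}(\mathcal W^{(n)})$ by Eckart–Young. Multiplying a best approximation by $\mathbf B_n^H$ in mode $n$ shows that $\operatorname{opt}(\mathcal W^{(n+1)})\le\operatorname{opt}(\mathcal W^{(n)})$. Also, $a_n=0$ if $R_n\ge\min\{I_n,L_n\}$. Hence $\sum_{n>p}a_n\le q\operatorname{opt}(\mathcal W^{(p+1)})$. Combining this with (6) and Lemma 1 proves the claim. ∎

The announced strengthening of (3) follows.

**Corollary 5.** *Let $N=3$, $\mathbf r=(1,R,R)$ and $p=1$. For every $\mathcal X$, the output is at least as accurate as those of SeLRAP, SeMP and THOSVD (in the natural mode order), and*

$$\|\mathcal X-\hat{\mathcal X}\|^2\le(1+\varepsilon)\operatorname{opt}(\mathcal X).$$

*The cost is one SVD of $\mathbf X_{\langle1\rangle}$ plus $2^{O(1/\varepsilon)}I_2I_3(I_1+\min\{I_2,I_3\})$ operations.*

*Proof.* Here $L_3=R$, so $q\le1$. Apply Theorem 4 and (3). Each path requires $O(I_1I_2I_3)$ operations in mode 1. The other two modes cost, up to a constant, one SVD of an $I_2\times I_3$ matrix. ∎

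Theorem 4 has further consequences:

- For mrank $(1,\dots,1,R,R)$, taking $p=N-2$ gives the factor $1+\varepsilon$ with $2^{O(N/\varepsilon)}$ paths.
- For any third-order mrank, taking $p=\varepsilon=1$ gives the factor $2$ with $2^{O(R_1^2)}$ paths.
- For any order and mrank, taking $p=N-1$ gives the factor $1+\varepsilon$ deterministically. For mrank $(k,k,k)$ this uses $2^{O(k^2/\varepsilon)}$ paths. The exponent lacks the $k^3$ term of [8], although the dependence on the tensor size is worse.

### E. Two branches

The constants in the codebook are large and have not been optimized. A substantial gain, however, costs only one additional path.

**Proposition 6.** *Let $\mathbf r=(1,R,R)$ and $I_1\ge2$. Take $\mathbf B_1$ to be each of the two leading left singular vectors of $\mathbf X_{\langle1\rangle}$, continue with dominant choices, apply (2), and keep the better result. For every fixed $R$, the worst-case factor of this method over all dimensions is exactly $3/2$, while that of SeLRAP is exactly $2$.*

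*Proof.* The upper bound for SeLRAP is Theorem 4 with $p=0$.

For two branches, write the mode-1 unfolding of a best approximation as $\mathbf{yz}^H$, where $\mathbf z^H$ is a vectorized unit-norm matrix of rank at most $R$. Let $\sigma_i$ and $\mathbf v_i$ be the singular values and right singular vectors of $\mathbf X_{\langle1\rangle}$. Put $\lambda_i=\sigma_i^2$ and $w_i=|\mathbf v_i^H\mathbf z|^2$. Then $\sum_iw_i\le1$, and

$$e:=\sum_i\lambda_i(1-w_i)=\|\mathcal X\|^2-\|\mathbf X_{\langle1\rangle}\mathbf z\|^2\le\operatorname{opt}(\mathcal X).$$

On branch $j$ we have $a_1=\|\mathcal X\|^2-\lambda_j$ and $a_3=0$. Comparing the truncated SVD with the projection onto $\mathbf z^H$ gives $a_2\le\lambda_j(1-w_j)$. By Lemma 1, the squared error is at most $e+\sum_{i\ne j}\lambda_iw_i$. For the better of $j=1,2$, the last sum equals

$$\min\{\lambda_1w_1,\lambda_2w_2\}+\sum_{i\ge3}\lambda_iw_i.$$

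The minimum is at most the geometric mean of its two arguments, hence at most $(\lambda_1w_2+\lambda_2w_1)/2$. The remaining sum is at most $(\lambda_1+\lambda_2)(1-w_1-w_2)/2$. The total is at most

$$\tfrac12\big[\lambda_1(1-w_1)+\lambda_2(1-w_2)\big]\le e/2.$$

For sharpness with $h\in\{1,2\}$ branches, take $h+1$ diagonal slices with disjoint supports. Each of the first $h$ has $J>R$ unit entries, and the last has $R$ entries equal to $\sqrt{(J-1)/R}$. Keeping the last slice shows that $\operatorname{opt}\le hJ$.

Every branch starts from a combination of the first $h$ slices. The matrix $\mathcal Z^{(2)}$ then has rank at most $R$ and vanishes on the rows occupied by the last slice. The final projection thus retains energy at most $R$ from each of the first $h$ slices and none from the last. The squared error is at least $(h+1)J-1-hR$. Letting $J\to\infty$ gives the factor $(h+1)/h$. ∎

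## IV. COMPLEXITY LOWER BOUNDS

In this section $n$ is the number of vertices of a graph, and $\mu$ is the size of its maximum cut. ETH asserts that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$. Gap-ETH [13] asserts the same, for some $\delta>0$, of distinguishing satisfiable formulas from those in which every assignment violates at least $\delta m$ clauses. We use the following standard fact.

*Gap Max-Cut.* There are constants $\Delta,\zeta>0$ for which it is NP-hard, given an integer $k$ and a graph of maximum degree at most $\Delta$, to distinguish

$$\mu\ge k\qquad\text{from}\qquad\mu\le k-\zeta n. \tag{7}$$

This follows from the PCP theorem and the linear-size reductions of [14], [15]. Under Gap-ETH, these reductions exclude time $2^{o(n)}$. Under ETH, together with the quasi-linear PCP theorem [16], they exclude time $2^{O(n^c)}$ for every $c<1$.

Taking two disjoint copies of the graph, we may assume that $n$ is even and that some maximum cut has two sides of equal size. We also assume that $n$ is large.

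### A. Dependence on the accuracy

The next reduction passes through sparse principal components. The use of an all-ones matrix to force nearly flat vectors comes from Chan, Papailiopoulos and Rubinstein [17].

**Theorem 7.** *Consider computing a $(1+\varepsilon)$-optimal mrank-$(1,R,R)$ approximation of an integer tensor, with $R$ and $\varepsilon$ part of the input. Under Gap-ETH, this cannot be done in time $2^{o(1/\varepsilon)}$ times a polynomial in the input size. Under ETH, the same holds for $2^{O(\varepsilon^{-c})}$, for every $c<1$.*

*Proof.* Set $R=n/2$ and $b=\lfloor\sqrt{\zeta n/8}/\Delta\rfloor\ge1$. The mode-1 slices of $\mathcal X$ are $\mathbf I_n$ and, for each edge $\{v,w\}$, the matrix $b(\mathbf e_v\mathbf e_v^T-\mathbf e_w\mathbf e_w^T)$. Let $\mathbf A$ have their diagonals as columns. Then $\mathbf{AA}^T=\mathbf{11}^T+b^2\mathbf L$, where the graph Laplacian satisfies $\|\mathbf L\|_2\le2\Delta$.

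A best rank-$R$ approximation of a diagonal matrix keeps its $R$ largest entries in modulus. Maximizing over the mode-1 unit vector gives

$$\operatorname{opt}(\mathcal X)=\|\mathcal X\|^2-\max_{|J|=R}\lambda_{\max}\big((\mathbf{11}^T+b^2\mathbf L)_{J,J}\big).$$

Fix $J$, and let $\mathbf y$ be its normalized indicator vector. Then $\mathbf y^T\mathbf{Ly}=\operatorname{cut}(J)/R$. For a unit vector $\mathbf z$ supported on $J$, put $\delta^2=1-|\mathbf y^T\mathbf z|^2$. The matrix $\mathbf{zz}^H-\mathbf{yy}^T$ has nuclear norm $2\delta$, so

$$\begin{aligned}\mathbf z^H(\mathbf{11}^T+b^2\mathbf L)\mathbf z&\le R-R\delta^2+\frac{b^2}{R}\operatorname{cut}(J)+4\Delta b^2\delta\\&\le R+\frac{b^2}{R}\big(\operatorname{cut}(J)+4\Delta^2b^2\big).\end{aligned}$$

The choice $\mathbf z=\mathbf y$ attains $R+b^2\operatorname{cut}(J)/R$. Therefore

$$\operatorname{opt}(\mathcal X)=\|\mathcal X\|^2-R-\frac{b^2}{R}(\mu+\xi),\qquad0\le\xi\le\zeta n/2.$$

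Let $\omega=\|\mathcal X\|^2-R-b^2k/R$. The two cases of (7) give $\operatorname{opt}\le\omega$ and $\operatorname{opt}\ge\omega+\zeta b^2$, respectively. Since $\operatorname{opt}\le\|\mathcal X\|^2\le(1+\Delta)nb^2$, accuracy $\varepsilon=\zeta/(2(1+\Delta)n)$ separates them. The input has size polynomial in $n$, and $1/\varepsilon=\Theta(n)$, which proves both claims. ∎

### B. Multilinear rank (2,R,R)

With only two slices, the vertices of the graph can no longer be assigned slices of their own. We distinguish them by inequivalent group representations instead. The next lemma is the known construction of quantum expanders from Cayley graphs [18], applied to a family of representations in the spirit of [19].

**Lemma 8.** *There is an absolute constant $\kappa>0$ with the following property. For each $n$, there are $d=O(n)$ and unitary matrices $\mathbf T_1,\mathbf T_2$ of size $D=nd$ that commute with all matrices $\mathbf Y(\mathbf x)=\operatorname{Diag}(\mathbf x)\boxtimes\mathbf I_d$. For every Hermitian $\mathbf Y$ with $\|\mathbf Y\|_2\le1$, some $\mathbf x\in[-1,1]^n$ satisfies*

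$$\|\mathbf Y-\mathbf Y(\mathbf x)\|\le\kappa^{-1}\max_i\|[\mathbf Y,\mathbf T_i]\|.$$

*The matrices $\mathbf T_i$ can be computed in time polynomial in $n$ and in the number of digits.*

*Proof.* Take a prime $\ell\ge2n+3$ with $\ell=O(n)$. The group $SL_2(\mathbb F_\ell)$ has $(\ell-3)/2\ge n$ inequivalent irreducible principal series representations of dimension $d=\ell+1$ [20, Sec. 5.2]. They are given by explicit monomial matrices whose nonzero entries are roots of unity. Let $\pi$ be the direct sum of $n$ of them, and set $\mathbf T_i=\pi(g_i)$, where $g_1,g_2$ are the two elementary unipotent generators.

By Selberg's theorem [21, Ch. 4], there is $\kappa>0$, independent of $\ell$, with the following property. In any unitary representation without nonzero invariant vectors, each unit vector is moved a distance at least $\kappa$ by $g_1$ or $g_2$.

Let the group act on $D\times D$ matrices by conjugation with $\pi$. By Schur's lemma, the invariant matrices are exactly the $\mathbf Y(\mathbf x)$ with $\mathbf x\in\mathbb C^n$. In the orthogonal projection of $\mathbf Y$ onto them, $x_v$ is the normalized trace of the $v$th diagonal block, so $x_v\in[-1,1]$. Apply Selberg's bound to $\mathbf Y-\mathbf Y(\mathbf x)$ in the orthogonal complement. ∎

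**Theorem 9.** *There is $\varepsilon_0>0$ such that it is NP-hard to approximate $\operatorname{opt}(\mathcal X)$ within the factor $1+\varepsilon_0$ for complex tensors of size $2\times2R\times2R$ and $\mathbf r=(2,R,R)$, with $R$ part of the input.*

*Proof.* We reduce from (7). Implied constants, including $C$, depend only on $\Delta$ and $\kappa$. Let $\beta>0$ be a small rational constant, and put $\eta=\beta^4$, $\gamma=\beta^6$ and $R=5D/2$.

Let $\mathbf M$ be the Kronecker product of the adjacency matrix with $\mathbf I_d$. We use matrices with $5\times5$ blocks of size $D$. Set $\boldsymbol\Lambda=\operatorname{Diag}(1,2,3,4,5)\boxtimes\mathbf I_D$. Let $\boldsymbol\Omega$ be skew-Hermitian, with zero diagonal blocks and with the following nonzero blocks above the diagonal:

$$\boldsymbol\Omega_{13}=\boldsymbol\Omega_{14}=\boldsymbol\Omega_{15}=\boldsymbol\Omega_{23}=\mathbf I,\quad\boldsymbol\Omega_{24}=\mathbf T_1,\quad\boldsymbol\Omega_{25}=\mathbf T_2,\quad\boldsymbol\Omega_{12}=\beta\mathbf M.$$

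Note that $\|\boldsymbol\Omega\|_2=O(1)$. Finally, put $\nu=12D+4\beta^2d\mu$.

*Step 1: block-diagonal matrices.* We claim that every block-diagonal $\mathbf S$ with $0\preceq\mathbf S\preceq\mathbf I$ satisfies

$$\|[\mathbf S,\boldsymbol\Omega]\|^2\le\nu+O(\beta^4D), \tag{8}$$

and that some block-diagonal projector $\boldsymbol\Pi$ of rank $R$ has $\|[\boldsymbol\Pi,\boldsymbol\Omega]\|^2=\nu$.

The diagonal blocks $\mathbf Y_1,\dots,\mathbf Y_5$ of $2\mathbf S-\mathbf I$ are Hermitian contractions, and

$$\|[\mathbf S,\boldsymbol\Omega]\|^2=\tfrac12\sum_{i<j}\|\mathbf Y_i\boldsymbol\Omega_{ij}-\boldsymbol\Omega_{ij}\mathbf Y_j\|^2. \tag{9}$$

Let $\rho^2=\sum\|\mathbf Y_i\boldsymbol\Omega_{ij}+\boldsymbol\Omega_{ij}\mathbf Y_j\|^2$, summed over the six pairs with $i\le2<j$. By the parallelogram law, these pairs contribute at most $24D-\rho^2$ to the sum in (9).

For $j\ge3$ we have $\|\mathbf Y_1+\mathbf Y_j\|\le\rho$, and hence $\|\mathbf Y_2\boldsymbol\Omega_{2j}-\boldsymbol\Omega_{2j}\mathbf Y_1\|\le2\rho$. The case $j=3$ gives $\|\mathbf Y_2-\mathbf Y_1\|\le2\rho$. The cases $j=4,5$ then give $\|[\mathbf Y_1,\mathbf T_i]\|\le4\rho$ for $i=1,2$. By Lemma 8, both $\mathbf Y_1$ and $\mathbf Y_2$ lie within $O(\rho)$ of some $\mathbf Y(\mathbf x)$ with $\mathbf x\in[-1,1]^n$.

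A convex function on the cube is maximal at a vertex, so

$$\|[\mathbf Y(\mathbf x),\mathbf M]\|^2=2d\sum_{\text{edges }\{v,w\}}(x_v-x_w)^2\le8d\mu.$$

Since $\|\mathbf M\|_2\le\Delta$, it follows that

$$\|[\mathbf S,\boldsymbol\Omega]\|^2\le12D-\tfrac12\rho^2+\tfrac12\beta^2\big(\sqrt{8d\mu}+C\rho\big)^2.$$

When $C^2\beta^2\le1/2$, maximizing over $\rho$ and using $d\mu=O(D)$ gives (8).

To obtain $\boldsymbol\Pi$, let $\mathbf x\in\{\pm1\}^n$ encode a balanced maximum cut. Take $\mathbf Y_1=\mathbf Y_2=\mathbf Y(\mathbf x)$ and $\mathbf Y_3=\mathbf Y_4=\mathbf Y_5=-\mathbf Y(\mathbf x)$. Each block of $\boldsymbol\Pi$ has rank $D/2$, and (9) equals $\nu$.

*Step 2: arbitrary projectors.* For a rank-$R$ projector $\mathbf P$, define the real number

$$g(\mathbf P)=2\eta\operatorname{tr}([\mathbf P,\boldsymbol\Lambda]\boldsymbol\Omega)-\|[\mathbf P,\boldsymbol\Lambda]\|^2.$$

We show that

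$$\max_{\mathbf P}g(\mathbf P)=\eta^2\big(\nu+O(\beta^4D)\big). \tag{10}$$

For the lower bound, let $\boldsymbol\Omega'=\boldsymbol\Pi\boldsymbol\Omega(\mathbf I-\boldsymbol\Pi)+(\mathbf I-\boldsymbol\Pi)\boldsymbol\Omega\boldsymbol\Pi$. Then $\|\boldsymbol\Omega'\|^2=-\operatorname{tr}(\boldsymbol\Omega'\boldsymbol\Omega)=\nu$.

The matrix $[\boldsymbol\Pi,\boldsymbol\Omega]$ is Hermitian with zero diagonal blocks. Define $\mathbf F_{ii}=\mathbf 0$ and $\mathbf F_{ij}=[\boldsymbol\Pi,\boldsymbol\Omega]_{ij}/(j-i)$ for $i\ne j$. Then $\mathbf F$ is skew-Hermitian, $\|\mathbf F\|_2=O(1)$, and $[\mathbf F,\boldsymbol\Lambda]=[\boldsymbol\Pi,\boldsymbol\Omega]$. Because $\boldsymbol\Pi$ commutes with $\boldsymbol\Lambda$,

$$[[\mathbf F,\boldsymbol\Pi],\boldsymbol\Lambda]=[[\mathbf F,\boldsymbol\Lambda],\boldsymbol\Pi]=-\boldsymbol\Omega'.$$

The projector $\mathbf P=e^{\eta\mathbf F}\boldsymbol\Pi e^{-\eta\mathbf F}$ thus satisfies $[\mathbf P,\boldsymbol\Lambda]=-\eta\boldsymbol\Omega'+O(\eta^2)$ in spectral norm. This gives $g(\mathbf P)=\eta^2\nu+O(\eta^3D)$, which is positive for small $\beta$.

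For the upper bound, let $\mathbf P$ be a maximizer, and put $\alpha_1=\|[\mathbf P,\boldsymbol\Lambda]\|$ and $\alpha_2=\|[\mathbf P,\boldsymbol\Omega]\|=O(\sqrt D)$. Relative to the range and kernel of $\mathbf P$, the matrix $[\mathbf P,\boldsymbol\Lambda]$ is off-diagonal, while the off-diagonal part of $\boldsymbol\Omega$ has norm $\alpha_2$. By Cauchy–Schwarz,

$$0<g(\mathbf P)\le2\eta\alpha_1\alpha_2-\alpha_1^2\le\eta^2\alpha_2^2.$$

In particular, $\alpha_1<2\eta\alpha_2=O(\eta\sqrt D)$.

Let $\mathbf S$ consist of the five diagonal blocks of $\mathbf P$. Since $[\mathbf P,\boldsymbol\Lambda]_{ij}=(j-i)\mathbf P_{ij}$, we have $\|\mathbf P-\mathbf S\|\le\alpha_1$. Hence $\alpha_2\le\|[\mathbf S,\boldsymbol\Omega]\|+O(\eta\sqrt D)$. Now (8) and $\eta=\beta^4$ give (10).

*Step 3: the tensor.* Set $\mathbf H=\eta[\boldsymbol\Lambda,\boldsymbol\Omega]-\boldsymbol\Lambda^2$, which is Hermitian with $\|\mathbf H\|_2=O(1)$. Expanding the commutators gives

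$$g(\mathbf P)=2\operatorname{tr}(\mathbf{PH})+2\|\mathbf P\boldsymbol\Lambda\mathbf P\|^2.$$

Let $\mathcal X$ have the slices $\mathbf A_1=\mathbf I+\gamma^2\mathbf H/2$ and $\mathbf A_2=\gamma\boldsymbol\Lambda$. The mode-1 constraint is vacuous, so

$$\operatorname{opt}(\mathcal X)=\|\mathcal X\|^2-\max f(\mathbf P,\mathbf Q),\qquad f(\mathbf P,\mathbf Q)=\sum_{i=1}^2\operatorname{tr}(\mathbf P\mathbf A_i\mathbf Q\mathbf A_i),$$

where $\mathbf P$ and $\mathbf Q$ range over rank-$R$ projectors.

On Hermitian matrices, $f$ is a symmetric bilinear form that differs from the Frobenius inner product by $O(\gamma^2)$ in operator norm. It is therefore positive definite for small $\beta$. By Cauchy–Schwarz, the maximum is attained with $\mathbf P=\mathbf Q$. Moreover,

$$f(\mathbf P,\mathbf P)=R+\tfrac12\gamma^2g(\mathbf P)+O(\gamma^4D).$$

Substituting (10), we obtain

$$\operatorname{opt}(\mathcal X)=\|\mathcal X\|^2-R-6\beta^{20}D-2\beta^{22}d\big(\mu+O(\beta^2n)\big).$$

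Fix $\beta$ so small that the term $O(\beta^2n)$ is at most $\zeta n/4$ in absolute value. The two cases of (7) are then separated by a computable interval of length $\beta^{22}\zeta D$. Since $\operatorname{opt}(\mathcal X)\le\|\mathcal X\|^2=O(D)$, a constant relative accuracy distinguishes them.

Finally, round the entries to rational real and imaginary parts with error at most $2^{-n}$. This changes $\sqrt{\operatorname{opt}}$ by $O(2^{-n}D)$, which preserves a constant relative gap. ∎

Appending zero slices extends Theorem 9 to mrank $(K,R,R)$ for every fixed $K\ge2$.

## V. CONCLUSION

Branching keeps the guarantees of SeLRAP and lowers its worst-case mrank-$(1,R,R)$ factor from $2$ to $3/2$ with two paths, and to $1+\varepsilon$ with $2^{O(1/\varepsilon)}$ paths. When $R$ is part of the input, the order of this exponent is optimal under Gap-ETH. Unless P = NP, the family of mranks $(K,R,R)$ with fixed $K\ge2$ admits no polynomial-time approximation scheme, so the condition $K=1$ is essential. The best polynomial-time factor for that family remains open between $1+\varepsilon_0$ and $2$. The results are theoretical, and the practical effect of branching on tensor completion has not been tested.

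## REFERENCES

[1] J. H. de M. Goulart and P. Comon, "A novel non-iterative algorithm for low-multilinear-rank tensor approximation," in *Proc. EUSIPCO*, 2017.

[2] J. H. de M. Goulart and P. Comon, "Non-iterative low-multilinear-rank tensor approximation with application to decomposition in rank-(1,L,L) terms," preprint hal-01516167, 2017.

[3] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *J. ACM*, vol. 60, no. 6, 2013.

[4] L. De Lathauwer, B. De Moor, and J. Vandewalle, "A multilinear singular value decomposition," *SIAM J. Matrix Anal. Appl.*, vol. 21, no. 4, 2000.

[5] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen, "A new truncation strategy for the higher-order singular value decomposition," *SIAM J. Sci. Comput.*, vol. 34, no. 2, 2012.

[6] A. P. da Silva, P. Comon, and A. de Almeida, "A finite algorithm to compute rank-1 tensor approximations," *IEEE Signal Process. Lett.*, vol. 23, no. 7, 2016.

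[7] M. Fahrbach and M. Ghadiri, "A tight lower bound for the approximation guarantee of higher-order singular value decomposition," arXiv:2508.06693, 2025.

[8] Z. Song, D. P. Woodruff, and P. Zhong, "Relative error tensor low rank approximation," in *Proc. SODA*, 2019; arXiv:1704.08246.

[9] A. V. Mahankali, D. P. Woodruff, and Z. Zhang, "Near-linear time and fixed-parameter tractable algorithms for tensor decompositions," arXiv:2207.07417.

[10] H. Hu, B. Jiang, and Z. Li, "Complexity and computation for the spectral norm and nuclear norm of order three tensors with one fixed dimension," arXiv:2212.14775.

[11] M. Asteris, D. Papailiopoulos, and A. Dimakis, "Nonnegative sparse PCA with provable guarantees," in *Proc. ICML*, 2014.

[12] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[13] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

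[14] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, no. 3, 1991.

[15] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theor. Comput. Sci.*, vol. 237, 2000.

[16] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, no. 3, 2007.

[17] S. O. Chan, D. Papailiopoulos, and A. Rubinstein, "On the worst-case approximability of sparse PCA," arXiv:1507.05950, 2015.

[18] A. W. Harrow, "Quantum expanders from any classical Cayley graph expander," *Quantum Inf. Comput.*, vol. 8, 2008.

[19] G. Pisier, "Quantum expanders and geometry of operator spaces," *J. Eur. Math. Soc.*, vol. 16, 2014.

[20] W. Fulton and J. Harris, *Representation Theory: A First Course*. Springer, 1991.

[21] A. Lubotzky, *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.
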